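# Online Controller Selection without Smoothness: Optimal Regret via Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine optimal regret rates for tuning a controller online from the Jacobians seen along a single trajectory. Suppose the closed loop contracts at rate $\rho$, and let $H=1/(1-\rho)$. For smooth systems with convex surrogate costs, the GAPS algorithm of Lin et al. has adaptive regret $O(H^{5/2}\sqrt T)$. We remove the smoothness assumption and improve the rate. Our randomized algorithm, Dithered Adaptive Policy Selection (DAPS), has expected regret $O(H^{3/2}\sqrt{T\log 2d})$ on every interval, for Lipschitz systems with $d$ policy parameters. It needs contraction only under fixed parameters. The bound is optimal in fixed dimension, and its logarithm is necessary in high dimension. For smooth systems and long horizons, DAPS attains the minimax rate $\Theta(H^{3/2}\sqrt T)$ with no logarithmic factor. Both improvements require randomization: every deterministic algorithm has worst-case regret $\Omega(H^{5/2}\sqrt T)$ on smooth systems and $\Omega(HT)$ on Lipschitz systems.

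## 1 INTRODUCTION

In online controller selection, a system $x_{t+1}=g_t(x_t,u_t)$ is driven by a controller $u_t=\mathrm{ALG}(x_t,\varphi_t,\theta_t)$, where $\varphi_t$ is a context and $\theta_t\in\Theta\subset\mathbb R^d$ is a parameter that a learner may change at every step. The learner pays $f_t(x_t,u_t)$ and competes with the best fixed parameter on each time interval. It cannot restart or simulate the system, and it sees derivatives only at the points it visits.

Lin, Preiss, Anand, Li, Yue and Wierman [15] showed that this information suffices when the closed loop is contractive and smooth and the surrogate costs are convex. Their algorithm, GAPS, differentiates along the realized trajectory. It uses the result in place of the gradient along the trajectory that the current parameter would have produced from the start. Their main theorem bounds the total adaptive regret by $O(H^{5/2}\sqrt T)$.

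Smoothness is what makes these two gradients close. Without it, trajectories that are arbitrarily near each other can have unrelated derivatives, as happens with clipping or a piecewise linear cost. Even with smoothness, the gradient error accounts for a full factor of $H$ in the bound. This leads to our question:

**What is the optimal regret with on-trajectory derivatives, and is smoothness needed to attain it?**

**Contributions.** The table summarizes the answer. The Lipschitz and smoothness constants, the contraction prefactor and the diameter of $\Theta$ are held fixed. The first row concerns long horizons.

| System | Deterministic algorithms | Randomized algorithms |
|---|---|---|
| Smooth | $\Theta(H^{5/2}\sqrt T)$ (upper bound from [15]) | $\Theta(H^{3/2}\sqrt T)$ |
| Lipschitz | $\Theta(HT)$ | $O(H^{3/2}\sqrt{T\log 2d})$ |

First, we prove the bound $O(H^{3/2}\sqrt{T\log 2d})$ for every horizon, without smoothness and under weak contractive perturbation (Theorem 3.1(a)). There is no factor of $\log T$ or $\log H$.

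Second, under the assumptions of [15], we remove the factor $\log 2d$ once $T\ge H\cdot\mathrm{poly}(d,\log H)$ (Theorem 3.1(b)).

Third, we prove lower bounds (Theorem 4.1). They show that GAPS is optimal among deterministic algorithms, and that no deterministic algorithm has sublinear adaptive regret without smoothness. They also show that the factor $\sqrt{\log d}$ is necessary when $d\ge T^{12}$, up to the trivial cap $O(HT)$. Nonsmooth controller selection is therefore harder than online convex optimization (OCO), whose regret does not depend on the dimension.

**Related Work.** The closest work is [15]. Its conference version [16] relaxes contraction to slowly varying or fixed parameters, and [17] gives a memoryless implementation and treats unknown dynamics. Both rely on smoothness, and the convex regret bound remains $O(H^{5/2}\sqrt T)$.

Reductions to OCO with memory [1, 2, 22] evaluate costs along counterfactual trajectories, as does counterfactual tracking for known linear systems [21]. With such information, Kumar, Dean and Kleinberg [14] obtain tight bounds for linear dynamics. Asgari and Neely [3] obtain $\Theta(H^{3/2}\sqrt T)$ for a known scalar storage system. The exponent $3/2$ is thus known for richer feedback, and our lower bound of this order uses the same random-sign argument as these papers.

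Our algorithm borrows several ideas. Updating at times set by a pattern of coin flips comes from the blinded bandit [8] and bandit linear control [6]. Averaging over a ball follows [9]. Our change of metric is a form of Shor's space dilation [20], analyzed with a log-determinant as in [10]. Holding a decision for $m$ rounds ordinarily multiplies regret by $\sqrt m$ [7]. Lazy algorithms [19] can avoid this using full loss functions, whereas we cancel it using gradients alone.

Our other lower bounds build on Nemirovski's function [18], the sign adversaries of [7], and resisting oracles for deterministic nonsmooth optimization [13].

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $\Pi$ for Euclidean projection onto $\Theta$. We set $\mathrm{sign}(0)=1$. From Section 3 on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 2 PRELIMINARIES

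The dynamics, costs and contexts are fixed before play. We work with the closed-loop maps
$$P_t(x,\theta)=g_t(x,\mathrm{ALG}(x,\varphi_t,\theta)),\qquad c_t(x,\theta)=f_t(x,\mathrm{ALG}(x,\varphi_t,\theta)).$$
Let $X_t$ be the set of states reachable at time $t$ from $x_0$. Let $g_{t|s}(x,\theta)$ be the state at time $t$ when the system starts from $x$ at time $s$ and uses the fixed parameter $\theta$.

### 2.1 Feedback and Performance Metrics

We assume that either all $P_t,c_t$ are differentiable at the points of $X_t\times\Theta$, or all are locally Lipschitz and semialgebraic. The second case includes continuous piecewise affine and piecewise quadratic maps.

After step $t$, the learner sees the values and Jacobians of $P_t,c_t$ at $(x_t,\theta_t)$. In the semialgebraic case it sees Clarke Jacobians, chosen by a measurable rule that depends only on the maps near that point. As in [17], it can then compute
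$$J_0=0,\qquad J_{t+1}=\partial_xP_t\,J_t+\partial_\theta P_t,\qquad G_t=J_t^\top\nabla_xc_t+\nabla_\theta c_t. \tag{1}$$

We use the following result of Bolte and Pauwels [5, Theorem 1, Proposition 2, Lemmas 3 and 5]. For a real-valued composition of locally Lipschitz semialgebraic maps, the chain rule applied to Clarke Jacobians gives the true gradient at almost every input.

The *surrogate cost* is $F_t(\theta)=c_t(g_{t|0}(x_0,\theta),\theta)$. The *adaptive regret* [11] is
$$R^A(T)=\max_{I}\ \max_{\theta\in\Theta}\ \mathbb E\sum_{t\in I}\big(c_t(x_t,\theta_t)-F_t(\theta)\big),$$
where $I$ ranges over intervals in $\{0,\dots,T-1\}$. The expectation is over the learner's randomness, and the maximum over intervals is outside it. For deterministic algorithms, this is $T$ times the metric of [15].

### 2.2 Contractive Perturbation

**Definition 2.1** ([15]). *Weak contractive perturbation* holds with $C_0\ge1$ and $\rho\in(0,1)$ if
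$$\|g_{t|s}(x,\theta)-g_{t|s}(x',\theta)\|\le C_0\rho^{t-s}\|x-x'\|$$
for all $s\le t$, $x,x'\in X_s$ and $\theta\in\Theta$. The *strong* version requires the same bound along every common time-varying parameter sequence.

Our upper bounds use the weak version. Our lower bounds hold even under the strong one.

### 2.3 Motivating Examples

**Example 2.1 (Nonsmooth costs).** Disturbance feedback control of a stabilized linear system [1] with costs such as $\|x\|_1+\|u\|_1$ is contractive and has convex surrogates. It is not smooth.

**Example 2.2 (Base-stock control).** A decaying inventory starts empty, is refilled up to the level $\theta\ge0$, and meets a demand $w_t\ge0$:
$$P_t(x,\theta)=\rho\,(\max\{x,\theta\}-w_t)_+,\qquad c_t(x,\theta)=|\max\{x,\theta\}-w_t|.$$
The system contracts at rate $\rho$, and $F_t(\theta)=|\theta-w_t|$ is convex. In general, the realized cost is neither smooth nor convex in the past parameters.

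## 3 CONTROLLER LEARNING IN LIPSCHITZ SYSTEMS

Section 3.1 describes the algorithm and Section 3.2 states its guarantee. Section 3.3 derives the guarantee from five lemmas, which are proved in the appendices.

### 3.1 Dithered Adaptive Policy Selection (DAPS)

DAPS combines three devices.

1. A random dither that shrinks geometrically makes the observed gradients nearly unbiased, with errors that decorrelate quickly. This requires staying near one point for a logarithmically long time.
2. Staying near one point adds a batching term to the regret. A small jump at a random time gains a multiple of that term in expectation, and so cancels it.
3. A jump can lose if it crosses a kink or the boundary of $\Theta$. Rare probes detect this and shorten later steps in the directions concerned.

**Coordinates.** Let $D$ bound the diameter of $\Theta$. By passing to the affine hull, we may assume that $\Theta$ has interior. John's theorem [12] gives an invertible $E$ and a center $o$ with $o+E\mathbb B\subseteq\Theta\subseteq o+dE\mathbb B$, where $\mathbb B$ is the unit ball. We use coordinates centered at $o$ that are orthonormal for the norm
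$$\Big(\frac{\|x\|^2}{2D^2}+\frac{\|E^{-1}x\|^2}{8d^2}\Big)^{1/2}.$$
In these coordinates, $\Theta$ has diameter at most $1$ and contains the ball of radius $1/(3d)$ about $0$. Original distances are at most $\sqrt2D$ times the new ones.

**Parameters.** The *Lipschitz tuning* sets $q=1/(2d)$ and $\beta=1$. The *smooth tuning* sets $q=1/2$ and takes $\beta$ from Theorem 3.1(b). In both cases,
$$h=\lceil H\ln(C_0/q^2)\rceil,\quad N=\lfloor T/h\rfloor,\quad \eta=N^{-1/2},\quad \varepsilon=1/N,\quad \delta=\frac{\varepsilon}{6d\beta},$$
$$m=\min\{i:q^i\le\delta\},\quad p=\frac1{m\sqrt d},\quad R=\frac{20\sqrt\eta}{p},\quad \Gamma=N^{1/12},\quad \omega=N^{5/12}.$$
Note that $m\ge2$. The horizon is *long* if $N\ge(2d\ln(e\beta))^{c_0}$, where $c_0$ is a large absolute integer, and *short* otherwise.

**Slots and visits.** Time is divided into *slots* of $h$ steps, and slots are grouped into *blocks* of $m$ slots. The parameter has a constant value $y_j$ in slot $j$. With $L$ as in Section 3.2 and $G_t$ expressed in the new coordinates, put
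$$\gamma_j=\frac1{4hLD}\sum_{t\in\text{slot }j}G_t .$$
To *visit* $z\in\Theta$ means to play, in the $i$th slot of the visit,
$$(1-\varepsilon)z+\delta\sum_{l=1}^{i}q^{l-1}w_l, \tag{2}$$
where the $w_l$ are fresh independent uniform points of $\mathbb B$. These parameters lie in $\Theta$, within $2\varepsilon$ of $z$.

**State.** DAPS keeps an anchor $a\in\Theta$ and an affine map $\Lambda:\mathbb R^d\to\mathbb R^d$ with linear part $W$. They determine
$$A=I/\eta+W^\top W,\qquad M=A^{-1}\preceq\eta I,\qquad \mathcal V=\{\pm RA^{-1/2}e_i:i\le d\},$$
where $e_1,\dots,e_d$ is the standard basis. For $v\in\mathcal V$, let $z_v=\Pi(a+v)$ and $r_v=\|a+v-z_v\|$. Let $n_v=(a+v-z_v)/r_v$, with $n_v=0$ if $r_v=0$.

---

**Algorithm 1: DAPS**

Start with $a=0$ and $\Lambda(x)=x$. Draw independent fair bits $\zeta_1,\zeta_2,\dots$. A complete block $k\ge2$ is *active* if $(\zeta_{k-1},\zeta_k)=(0,1)$. Blocks $k-1$ and $k$ then form a *trial*. Trials are disjoint.

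In every block outside a trial, visit $a$. In a trial, choose one of three modes.

- **Hold** (probability $\frac12-p$). Visit $a$ for both blocks. Set $v=0$ and $\hat G=\sum_{j\in\text{block }k}\gamma_j$.
- **Jump** (probability $\frac12$). Choose a uniform slot $\sigma$ of block $k$. Visit $a$ through slot $\sigma$. Then visit $\Pi(a-20mM\gamma_\sigma)$ until the trial ends.
- **Probe** (probability $p$). Choose a uniform $v\in\mathcal V$ and visit $z_v$ for both blocks. Set $\hat G=\sum_{j\in\text{block }k}\gamma_j+2mn_v$.

After a hold or a probe, replace the state by $(a^+,\Lambda^+)$:

1. $a^+=\arg\min_{x\in\Theta}\ \langle\hat G,x\rangle+\frac12\|x-a\|_A^2$.
2. $\Lambda^+(x)=\Lambda(x)+p\langle\hat G,x-a^+\rangle Wv$.
3. If $\|\Lambda^+(a^+)\|>\Gamma$, or $\ln\det W^+<-1$, or $\|W^+\|>\omega$, *reset* $\Lambda^+(x)=x-a^+$.

If the horizon is short, always hold, use $A=I/\eta$, and omit steps 2 and 3.

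---

### 3.2 Assumptions and Main Result for DAPS

**Assumption 3.1 (Lipschitz continuity).** There are $L_g,L_f\ge1$ such that, for all $x,x'\in X_t$ and $\theta,\theta'\in\Theta$,
$$\|P_t(x,\theta)-P_t(x,\theta')\|\le L_g\|\theta-\theta'\|,$$
$$|c_t(x,\theta)-c_t(x',\theta')|\le L_f(\|x-x'\|+\|\theta-\theta'\|).$$
We write $L=L_f(1+C_0^2L_gH)$.

**Assumption 3.2 (Convexity).** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Every $F_t$ is convex.

**Assumption 3.3 (Smoothness; used only in part (b)).** On $X_t\times\Theta$, the maps $P_t,c_t$ have $L_s$-Lipschitz Jacobians. The earlier bounds also hold there in differential form: $\|\nabla_xc_t\|\le L_f$ and $\|\partial_xg_{t'|t}\|\le C_0\rho^{t'-t}$.

The hypotheses of [15, Theorem 3.1] imply all three assumptions; see also [15, Lemma 3.3].

**Theorem 3.1.** *Suppose weak contractive perturbation and Assumptions 3.1 and 3.2 hold. There is an absolute constant $c$ such that:*

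*(a) For every $T$, DAPS with the Lipschitz tuning satisfies*
$$R^A(T)\le c\,LD\sqrt{HT\ln(2C_0d)}.$$

*(b) Suppose Assumption 3.3 also holds. There is a fixed polynomial $\beta\ge1$ in $H,C_0,L_f,L_g,L_s,D$ such that, whenever $T\ge cH\ln(2C_0)\,(2d\ln(e\beta))^{c_0}$, DAPS with the smooth tuning satisfies*
$$R^A(T)\le c\,LD\sqrt{HT\ln(2C_0)}.$$

Since $L$ is linear in $H$, both bounds scale as $H^{3/2}\sqrt T$. In part (b), the smoothness constant affects only the threshold on $T$, and only through its logarithm.

### 3.3 Proof Outline for DAPS

Let $\phi_j(y_1,\dots,y_j)$ be the total cost of slot $j$ divided by $4hLD$. Its diagonal $\ell_j(y)=\phi_j(y,\dots,y)$ is a normalized sum of surrogates, so it is convex. The first lemma says that $\phi_j$ forgets earlier slots quickly.

**Lemma 3.2.** *The function $\phi_j$ is $\lambda_{j-i}$-Lipschitz in $y_i$, where $\sum_{k\ge0}\lambda_k\le1$ and $\sum_{k\ge l}\lambda_k\le q^{2(l-1)}$ for $l\ge1$. Hence $\ell_j$ is $1$-Lipschitz and*
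$$|\phi_j(y_1,\dots,y_j)-\ell_j(y_j)|\le\sum_{l=2}^jq^{2(j-l)}\|y_l-y_{l-1}\|. \tag{3}$$
*The regret of any single time step is at most $3LD$.*

Every slot has a fresh dither, so $(y_1,\dots,y_j)$ has a density. By Section 2.1, almost surely $\gamma_j=\sum_{i\le j}\nabla_{y_i}\phi_j$ and $\nabla\ell_j(y_j)$ exists. In particular, $\|\gamma_j\|\le1$ and $\|\hat G\|\le3m$.

The gradient error $\xi_j=\gamma_j-\nabla\ell_j(y_j)$ need not be small, but its conditional means are.

**Lemma 3.3.** *In either case of Theorem 3.1, number the slots of a visit to $z$ as $1,\dots,2m$. Let $\mathbb E_i$ condition on the past before the visit, on $z$, and on $w_1,\dots,w_i$. Then*
$$\|\mathbb E_0\xi_j\|\le\varepsilon\quad(j>m),\qquad \sum_{j=i+1}^{2m}\|\mathbb E_i\xi_j\|\le7\quad(i>m).$$

Call $s$ an *approximate subgradient* of $\ell_j$ at $z$ if $\|s\|\le1$ and
$$\ell_j(x)\ge\ell_j(z)+\langle s,x-z\rangle-5\varepsilon\quad\text{for all }x\in\Theta.$$
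During a visit, $\|y_j-z\|\le2\varepsilon$, so $\nabla\ell_j(y_j)$ satisfies this with $4\varepsilon$ in place of $5\varepsilon$. By Lemma 3.3, $\mathbb E_0\gamma_j$ is an approximate subgradient at $z$ for $j>m$.

The next three lemmas concern long horizons. Put $\mu=2d/p^2=2d^2m^2$. We have $m\le1+\log_2(6d\beta N)$ and $2d\ln(e\beta)\le N^{1/c_0}$, so $d^3m^2=O(N^{5/c_0}\ln^2N)$. Since also $N\ge2^{c_0}$, a large enough $c_0$ ensures
$$1+\mu d\ln N\le\Gamma^2/4,\qquad 60\Gamma\sqrt\eta\le1,\qquad 120m\sqrt\eta\le1,\qquad d^2m^2\eta\le1. \tag{4}$$

The $2d$ probe points control the linearization error of every short move.

**Lemma 3.4.** *Let $\kappa_j=\sum_{v\in\mathcal V}\big(\ell_j(z_v)-\ell_j(a)+r_v+5\varepsilon\big)$. Then $\kappa_j\ge0$. If $s$ is an approximate subgradient of $\ell_j$ at $a$ and $\|w\|_A\le20m\sqrt\eta$, then*
$$\ell_j(\Pi(a+w))\le\ell_j(a)+\langle s,w\rangle+\kappa_j.$$

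Fix a comparator $\theta^*$. Write $b=\Lambda(a)$ and $b_*=\Lambda(\theta^*)$. Our potential is
$$\Phi=\frac{\|\theta^*-a\|^2}{2\eta}+\frac{\|b\|^2}2-\langle b,b_*\rangle+\psi(b_*)-\mu\ln\det W,$$
where
$$\psi(x)=\max_{\|z\|\le2\Gamma}\Big(\langle z,x\rangle-\frac{\|z\|^2}4\Big).$$
Let $\ell_{[k]}=\sum_{j\in\text{block }k}\ell_j$, and define
$$U_k(a,\Lambda)=\max\big\{\ell_{[k]}(x)-\ell_{[k]}(\theta^*)-2\|x-a\|_A^2\ :\ x\in\Theta,\ \|x-a\|_A\le3m\sqrt\eta\big\}.$$

**Lemma 3.5.** *Consider a trial with active block $k$ and initial state $(a,\Lambda)$. Let $Z$ be the sum of $\ell_j(y_j)-\ell_j(a)$ over its $2m$ slots. Let $\Phi'$ be the potential after the trial but before any reset. Then $\|a^+-a\|_A\le3m\sqrt\eta$, and, conditionally on the past,*
$$\mathbb E\big[8(\Phi'-\Phi)+2\|a^+-a\|_A^2+Z\big]\le-4U_k(a,\Lambda)+O(m\eta).$$

**Lemma 3.6.** *At the start of every block, $|\Phi|=O(\sqrt N)$. The increases of $\Phi$ caused by resets sum to $O(\sqrt N)$.*

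**Proof of Theorem 3.1.** If $T<h$, play any fixed parameter. Its regret is at most $3LDT\le3LD\sqrt{hT}$. So assume $N\ge1$, and fix $\theta^*$ and an interval $K$ of complete blocks with indices at least $2$.

Let $S_k=(a_k,\Lambda_k)$ be the state at the start of block $k$. The state changes only at the end of an active block, so $S_{k-1}$ is independent of $(\zeta_{k-1},\zeta_k)$. Thus block $k$ is active with probability $1/4$ independently of $S_{k-1}$. When it is active, its trial starts from $S_{k-1}$.

*Long horizons.* Put $Q_k=\|a_{k+1}-a_k\|_{A_k}^2$. Let $Z_k$ and $\Phi_k'$ be as in Lemma 3.5, with $Z_k=0$ and $\Phi'_k=\Phi_k$ for inactive $k$. Multiply that lemma by the indicator that $k$ is active and take expectations:
$$\mathbb E\big[U_k(S_{k-1})+2Q_k+Z_k\big]\le8\,\mathbb E[\Phi_k-\Phi'_k]+O(m\eta).$$
By Lemma 3.6, the right sides sum over $K$ to $O(\sqrt N)$. The definition of $U_k$ gives
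$$\ell_{[k]}(a_k)-\ell_{[k]}(\theta^*)\le U_k(S_{k-1})+2Q_{k-1}.$$
Shifting the index of $Q_k$ costs $O(m^2\eta)=O(1)$. Trials that straddle an end of $K$ cost $O(m)$. Outside trials, $\|y_j-a_k\|\le2\varepsilon$. Therefore
$$\mathbb E\sum_{k\in K}\ \sum_{j\in\text{block }k}\big(\ell_j(y_j)-\ell_j(\theta^*)\big)=O(\sqrt N). \tag{5}$$

*Short horizons.* These arise only in part (a). Here $N<(2d)^{c_0}$, so $m\le c_0+3$. In each trial, nonexpansiveness of $\Pi$ and Lemma 3.3 give
$$\ell_{[k]}(a)-\ell_{[k]}(\theta^*)\le\frac{\|a-\theta^*\|^2-\mathbb E\|a^+-\theta^*\|^2}{2\eta}+m^2\eta+5m\varepsilon .$$
Also $\ell_{[k]}(a_k)\le\ell_{[k]}(a_{k-1})+m^2\eta$. The same independence and telescoping yield (5).

*Realized costs.* An anchor update or a jump has length $O(m\eta)$. A probe has probability $p$ and length at most $R\sqrt\eta=20\eta/p$. Each visit adds $O(\varepsilon)$ of movement. Hence
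$$\mathbb E\sum_l\|y_l-y_{l-1}\|=O(\sqrt N).$$
By (3), inequality (5) remains true with $\phi_j$ in place of $\ell_j(y_j)$.

Any time interval consists of such a set $K$, possibly empty, and $O(mh)$ further steps. Each of these steps has regret at most $3LD$, and $m=O(\sqrt N)$. Undoing the normalization gives
$$R^A(T)=O(hLD\sqrt N)=O(LD\sqrt{hT}).$$
Finally, $h=O(H\ln(2C_0d))$ in part (a). In part (b), $h=O(H\ln(2C_0))$, and the condition on $T$ makes the horizon long. ∎

## 4 REGRET LOWER BOUNDS

In the following theorem, every instance has $u_t=\theta_t$, bounded reachable states, and strong contractive perturbation at rate $\rho$. It satisfies Assumptions 3.1 and 3.2 with absolute constants $C_0,L_f,L_g,D$. A *smooth* instance also satisfies Assumption 3.3 and the hypotheses of [15, Theorem 3.1], with absolute Lipschitz and smoothness constants.

**Theorem 4.1.** *Let $T\ge H\ge8$.*

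1. *For every algorithm, some smooth instance with $d=1$ has $R^A(T)=\Omega(H^{3/2}\sqrt T)$.*
2. *For every algorithm and every $d\ge T^{12}$, some instance has $R^A(T)=\Omega\big(\min\{HT,\ H^{3/2}\sqrt{T\ln d}\}\big)$.*
3. *For every deterministic algorithm, some instance with $d=1$ has $R^A(T)=\Omega(HT)$.*
4. *For every deterministic algorithm and $T\ge H^9$, some smooth instance with $d=2$ has $R^A(T)=\Omega(H^{5/2}\sqrt T)$.*

Parts 1, 2 and 4 hold already for regret over the whole horizon. The proofs are in Appendix F.

Parts 2–4 share one mechanism. A learner that moves its parameter leaves the set of states that fixed parameters can reach. Convexity of the surrogates constrains the system only on that set, so the gradients can be hidden away from it.

## 5 CONCLUSION AND FUTURE DIRECTIONS

With randomization, on-trajectory derivatives give the optimal regret $H^{3/2}\sqrt T$ in every fixed dimension, whether or not the system is smooth. Deterministic algorithms lose a factor of $H$ on smooth systems and have linear regret on Lipschitz ones.

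Several questions remain. We have shown that $\sqrt{\log d}$ is necessary only when $d$ is large relative to $T$. Our guarantee holds in expectation for each interval, and we have not bounded the expected maximum over intervals. DAPS also needs $T$ and the problem constants, and its absolute constants are large. A simpler algorithm with the same rate would be useful in practice.

## A PROOF OF LEMMA 3.2

Change the parameter of slot $i$ by a vector of original length $\Delta$. Interpolate between the two runs by switching from one value to the other at each time of the slot. Consecutive runs in this interpolation differ at one step, and then use the same fixed parameter for the rest of the slot. By weak contraction, the states within the slot and at its end change by at most
$$\sum_{k\ge0}C_0\rho^kL_g\Delta=C_0HL_g\Delta.$$
So each stage cost in slot $i$ changes by at most $L\Delta$.

Since $C_0\rho^h\le q^2$, each later slot contracts the state difference by $q^2$. Each stage cost in a slot $j>i$ therefore changes by at most
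$$L_fC_0\cdot q^{2(j-i-1)}C_0HL_g\Delta\le Lq^{2(j-i-1)}\Delta.$$
Summing over $i$ with $\Delta\le D$ gives the one-step bound $3LD$.

After normalization, we may take $\lambda_0=\sqrt2/4$ and $\lambda_k=(\sqrt2/4)q^{2(k-1)}$ for $k\ge1$. These have the stated sums because $q\le1/2$. Finally, the left side of (3) is at most $\sum_{i<j}\lambda_{j-i}\|y_i-y_j\|$. Expanding $y_j-y_i$ into increments and exchanging the sums gives (3). ∎

## B PROOF OF LEMMA 3.3

Slots before the visit receive indices $l\le0$. Fix $j>m$, so that $q^{j-1}\le\delta$.

**Lipschitz tuning.** Fix $0\le i<j$. Condition on the past and on all dithers of the visit except $w=w_{i+1}$. Regard
$$f(w)=\phi_j-\ell_j(y_j)$$
as a Lipschitz function on $\mathbb B$. The increments $y_l-y_{l-1}$ have norm at most $\delta q^{l-1}$ for $l\ge2$, and at most $1$ otherwise. By (3),
$$\sup|f|\le\sum_{l=2}^jq^{2(j-l)}\delta q^{l-1}+2q^{2(j-1)}\le4\delta q^{j-1}.$$
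The divergence theorem on the unit ball gives $\|\mathbb E_w\nabla f\|\le d\sup|f|$. By (2), almost everywhere,
$$\nabla f=\delta q^i\Big(\sum_{l=i+1}^j\nabla_{y_l}\phi_j-\nabla\ell_j(y_j)\Big)=\delta q^i\Big(\xi_j-\sum_{l\le i}\nabla_{y_l}\phi_j\Big).$$
The last sum has norm at most $q^{2(j-i-1)}$. Averaging over the later dithers, we obtain
$$\|\mathbb E_i\xi_j\|\le5d\,q^{j-i-1}.$$
For $i=0$, this is at most $5d\delta\le\varepsilon$. For the second claim, use $\|\xi_{i+1}\|\le2$ for the first term. The remaining terms sum to at most $5dq/(1-q)\le5$.

**Smooth tuning.** Here $q=1/2$. Let $\lesssim$ hide a fixed polynomial in $H,C_0,L_f,L_g,L_s,D$. Let hats denote quantities on the trajectory with constant parameter $y_j$.

All parameters of the visit are within $2\delta$ of $y_j$. The state bounds in Appendix A give $\|J_t\|\lesssim1$. They also give, for $s$ in a slot $i\le j$,
$$\|x_s-\hat x_s\|+\|\theta_s-\hat\theta_s\|\lesssim\delta+q^i.$$
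By (1),
$$J_{s+1}-\hat J_{s+1}=\partial_x\hat P_s\,(J_s-\hat J_s)+(\partial_xP_s-\partial_x\hat P_s)J_s+\partial_\theta P_s-\partial_\theta\hat P_s.$$
Unroll this recursion using Assumption 3.3. For $t$ in slot $j$,
$$\|J_t-\hat J_t\|\lesssim\sum_{i\le j}q^{2(j-i)}(\delta+q^i)\lesssim\delta .$$
Hence $\|G_t-\nabla F_t(y_j)\|\lesssim\delta$. For a suitable polynomial $\beta$, it follows that $\|\xi_j\|\le\beta\delta\le\varepsilon$. Both claims follow, because $m\varepsilon\le1$ by (4). ∎

## C PROOF OF LEMMA 3.4

For $v\in\mathcal V$, let
$$B_v=\ell_j(z_v)-\ell_j(a)+r_v+5\varepsilon-\langle s,v\rangle .$$
Then $B_v\ge\langle s,z_v-a-v\rangle+r_v\ge0$. Since $\mathcal V=-\mathcal V$, we have $\sum_vB_v=\kappa_j$. An approximate subgradient always exists, so $\kappa_j\ge0$.

Because $\|A^{1/2}w\|_1\le\sqrt d\,\|w\|_A\le R$, we can write $w=\sum_v\pi_vv$ with $\pi_v\ge0$ and $\sum_v\pi_v\le1$. The point $\bar x=a+\sum_v\pi_v(z_v-a)$ lies in $\Theta$, so
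$$\|\Pi(a+w)-\bar x\|\le\|a+w-\bar x\|\le\sum_v\pi_vr_v.$$
Lipschitz continuity and convexity now give
$$\ell_j(\Pi(a+w))\le\ell_j(a)+\sum_v\pi_v\big(\ell_j(z_v)-\ell_j(a)+r_v\big)\le\ell_j(a)+\langle s,w\rangle+\sum_vB_v.\qquad∎$$

## D PROOF OF LEMMA 3.5

Sums over $j$ or $\sigma$ range over block $k$. Write
$$Y=8(\Phi'-\Phi)+2\|a^+-a\|_A^2+Z,\qquad \Delta=\ell_{[k]}(a)-\ell_{[k]}(\theta^*),\qquad \kappa=\sum_j\kappa_j .$$
Let $V=\mathbb E\|\sum_j\gamma_j\|_M^2$, computed in hold mode given the past.

Apply Lemma 3.4 with $s=\mathbb E\gamma_j$ from hold mode. Then use $\langle g,w\rangle\le\frac18\|g\|_M^2+2\|w\|_A^2$ and Jensen's inequality. This gives
$$U_k(a,\Lambda)\le\Delta+V/8+\kappa. \tag{6}$$

**The anchor update.** Optimality in step 1 means
$$\langle\hat G+A(a^+-a),\,x-a^+\rangle\ge0\quad\text{for all }x\in\Theta.$$
Taking $x=a$ gives $\|a^+-a\|_A\le\|\hat G\|_M\le3m\sqrt\eta$. Taking $x=\theta^*$ and using $\langle\hat G,a-a^+\rangle\le\|\hat G\|_M^2+\frac14\|a^+-a\|_A^2$ gives
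$$\tfrac12\|\theta^*-a^+\|_A^2-\tfrac12\|\theta^*-a\|_A^2+\tfrac14\|a^+-a\|_A^2\le-\langle\hat G,a-\theta^*\rangle+\|\hat G\|_M^2. \tag{7}$$
The first three terms of $\Phi$ equal $\frac12\|\theta^*-a\|_A^2-\frac12\|b_*\|^2$. So the first two terms of (7) are exactly the change of $\Phi$ in step 1.

**Hold.** Step 2 does nothing, and $Z\le4m\varepsilon$. Each $\mathbb E\gamma_j$ is an approximate subgradient at $a$, so (7) gives
$$\mathbb E[Y\mid\text{hold}]\le-8\Delta+8V+O(m\varepsilon). \tag{8}$$

**Jump.** The state is unchanged, so $Y=Z$. Couple the trial with a hold trial that agrees with it through slot $\sigma$. Let $\gamma_j,\xi_j$ refer to the hold trial, which is independent of $\sigma$.

For $j>\sigma$, apply Lemma 3.4 with $w=-20mM\gamma_\sigma$ and with $s=\gamma_j-\xi_j$, the gradient of $\ell_j$ at the hold trial's parameter. Averaging over $\sigma$,
$$\mathbb E[Y\mid\text{jump}]\le-20\sum_{\sigma<j}\mathbb E\langle M\gamma_\sigma,\gamma_j-\xi_j\rangle+\kappa+O(m\varepsilon).$$
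Expanding the square in $V$ gives $2\sum_{\sigma<j}\mathbb E\langle M\gamma_\sigma,\gamma_j\rangle\ge V-m\eta$. Since $\gamma_\sigma$ is known at the end of slot $\sigma$, Lemma 3.3 gives $\sum_{\sigma<j}\mathbb E\langle M\gamma_\sigma,\xi_j\rangle\le7m\eta$. Hence
$$\mathbb E[Y\mid\text{jump}]\le-10V+\kappa+O(m\eta). \tag{9}$$

**Probe.** We use
$$p\|Wv\|\le pR=20\sqrt\eta,\qquad \|v\|\le20\eta/p.$$
The gradient $\nabla\psi(x)$ is the projection of $2x$ onto the ball of radius $2\Gamma$. So $\nabla\psi$ is $2$-Lipschitz and bounded by $2\Gamma$.

Step 2 preserves $b^+=\Lambda(a^+)$, and $\|b^+-b\|\le3m\sqrt\eta$. It adds to $b_*$ the vector
$$f=-p\langle\hat G,a^+-\theta^*\rangle Wv,\qquad \|f\|\le60m\sqrt\eta .$$
Put $\alpha_v=p\langle\nabla\psi(b_*)-b,Wv\rangle$. Then $\alpha_{-v}=-\alpha_v$. Step 3 maintains $\|b\|\le\Gamma$, so $|\alpha_v|\le60\Gamma\sqrt\eta\le1$. Using $|\langle\hat G,a^+-a\rangle|\le9m^2\eta$, the change of $\psi(b_*)-\langle b^+,b_*\rangle$ is at most
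$$\langle\nabla\psi(b_*)-b^+,f\rangle+\|f\|^2\le-\alpha_v\langle\hat G,a-\theta^*\rangle+O(m^2\eta).$$

Next, $W^+=W(I+pv\hat G^\top)$, so the determinant is multiplied by $1+p\langle\hat G,v\rangle$. Here $|p\langle\hat G,v\rangle|\le60m\eta\le1/2$. By $-\ln(1+x)\le-x+x^2$ and (4), the last term of $\Phi$ changes by at most $-\mu p\langle\hat G,v\rangle+O(m^2\eta)$.

Also $Z\le2m(\|v\|+2\varepsilon)$ and $m\le1/p$. Combining these bounds with (7),
$$Y\le-8(1+\alpha_v)\langle\hat G,a-\theta^*\rangle-8\mu p\langle\hat G,v\rangle+O(m\eta/p). \tag{10}$$

Let $s_{v,j}=\mathbb E[\gamma_j\mid v]$, which is an approximate subgradient at $z_v$. The projection satisfies $\|z_v-a\|\le\|v\|$ and $\langle n_v,z_v-x\rangle\ge0$ for all $x\in\Theta$. In particular, $\langle n_v,v\rangle\ge r_v$. These facts imply
$$\langle s_{v,j}+2n_v,\,a-\theta^*\rangle\ge\ell_j(a)-\ell_j(\theta^*)-4\|v\|-5\varepsilon,$$
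$$\langle s_{v,j}+2n_v,\,v\rangle\ge\ell_j(z_v)-\ell_j(a)+r_v-5\varepsilon .$$
The weights $1+\alpha_v$ are nonnegative and have mean one. So the first inequality gives
$$\mathbb E\big[(1+\alpha_v)\langle\hat G,a-\theta^*\rangle\big]\ge\Delta-O(m\eta/p).$$
The second gives $\mathbb E\langle\hat G,v\rangle\ge\kappa/(2d)-10m\varepsilon$. Since $\mu p=2d/p$ and $d\varepsilon\le\eta$, (10) yields
$$\mathbb E[Y\mid\text{probe}]\le-8\Delta-8\kappa/p+O(m\eta/p). \tag{11}$$

**Combining the modes.** Weight (8), (9) and (11) by $\frac12-p$, $\frac12$ and $p$. Then
$$\mathbb EY\le-4\Delta-V-7\kappa+O(m\eta).$$
By (6) and $V,\kappa\ge0$, this is at most $-4U_k(a,\Lambda)+O(m\eta)$. ∎

## E PROOF OF LEMMA 3.6

The definition of $\psi$ gives $\psi(x)\le\min\{\|x\|^2,2\Gamma\|x\|\}$. It also gives
$$\tfrac12\|b\|^2-\langle b,b_*\rangle+\psi(b_*)\ge\tfrac14\|b\|^2\quad\text{whenever }\|b\|\le2\Gamma. \tag{12}$$
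At the start of a block, $\|b\|\le\Gamma$, $\|W\|\le\omega$ and $\ln\det W\ge-1$. Hence $\|b_*\|\le\Gamma+\omega$, and
$$-\mu d\ln N\le\Phi\le\frac1{2\eta}+\frac{\Gamma^2}2+3\Gamma(\Gamma+\omega)+\mu.$$
Both sides are $O(\sqrt N)$ in absolute value, by (4) and $\Gamma\omega=\sqrt N$.

Just before a reset, Appendix D shows that $\|b^+\|\le2\Gamma$, $\det W^+>0$, and $\|W^+\|\le\|W\|+60m\sqrt\eta\le N$. Just after it, $b=0$, $W=I$ and $\psi(b_*)\le1$. By (12), the reset changes $\Phi$ by at most
$$1-\tfrac14\|b^+\|^2+\mu\ln\det W^+ .$$
By (4), this is nonpositive if $\|b^+\|>\Gamma$ or $\ln\det W^+<-1$. It is always at most $\Gamma^2/4$.

It remains to count resets with $\|W^+\|>\omega$. The norm of $W$ restarts at $1$ and grows by at most $60m\sqrt\eta$ per block. So there are at most $60N\sqrt\eta/(\omega-1)=O(N^{1/3})$ such resets. Together they add $O(N^{1/3}\Gamma^2)=O(\sqrt N)$. ∎

## F PROOF OF THEOREM 4.1

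Notation in this appendix is local. Let $\tau=\lfloor H/4\rfloor\ge2$ and $\varrho=1-1/\tau$. All states start at zero.

Each system below is a cascade of at most three stages. Each stage contracts by $\varrho$ per step, apart from at most $\tau$ initial steps in which it is nonexpansive. It depends on earlier stages with Lipschitz constant $O(1/\tau)$. Under any common parameter sequence, a perturbation is therefore multiplied after $k$ steps by at most
$$O\big((1+k/\tau)^2e^{-k/\tau}\big)=O(e^{-k/(2\tau)})=O(\rho^k).$$
This verifies strong contraction.

Parts 2–4 use the *filter*
$$y_{t+1}=y_t+\theta_t\quad(t<\tau),\qquad y_{t+1}=\varrho y_t+\theta_t\quad(t\ge\tau),$$
and have zero cost before time $\tau$. For $t\ge\tau$, we have $y_t\in\tau\Theta$, and a fixed parameter gives $y_t=\tau\theta$.

### F.1 Part 1

Let $\Theta=[-1,1]$ and use periods of $2\tau$ steps. In the first half of a period, $x\mapsto\varrho x+\theta$ and the cost is zero. In the second half, the cost is $sx$ for a fresh random sign $s$, and $x\mapsto\varrho x$, except that the last step sends $x$ to $0$. Costs in an incomplete period are zero.

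The learner cannot affect a period's cost after seeing $s$, so its expected cost is zero. A fixed $\theta$ pays $s\theta\tau^2(1-\varrho^\tau)^2$ per period, and $1-\varrho^\tau\ge1/2$. By Khintchine's inequality, the expected regret is $\Omega(\tau^2\sqrt{T/\tau})$. Some choice of signs attains this bound. ∎

### F.2 Part 2

Let $\Theta$ be the unit ball. Add to the filter a state $w$, with $w_{t+1}=\varrho w_t$ for $t<\tau$ and
$$w_{t+1}=\varrho w_t+\|\theta_t-y_t/\tau\|=\varrho w_t+\|y_{t+1}-y_t\|\qquad(t\ge\tau).$$
A fixed parameter keeps $w=0$. Define $\mathcal S(s,w)=\mathrm{sign}(s)(|s|-|w|)_+$, and set
$$k=\Big\lceil\frac{16T}{\tau\ln d}\Big\rceil+1\le T,\qquad \gamma=\frac{k^{-3/2}}4,\qquad \alpha=\frac{d^{-1/4}}{32}.$$
Since $d\ge T^{12}$, we have $8\alpha/\gamma\le d^{-1/8}$. In particular, $\alpha\le\gamma/4$.

For uniformly random orthonormal vectors $v_1,\dots,v_k$, use the semialgebraic cost
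$$c(y,w)=\max_{l\le k}\big\{\mathcal S(\langle v_l,y\rangle,w)-l\gamma\tau\big\}.$$
The surrogate $\tau\max_l(\langle v_l,\theta\rangle-l\gamma)$ is convex. At $\theta=-k^{-1/2}\sum_lv_l$, it is at most $-\tau/\sqrt k$.

**A simulated run.** Fix the learner's random seed. The simulation keeps a count $i$ of revealed vectors, initially zero. At a time $t\ge\tau$, it reveals $v_{i+1}$ and increments $i$ if all of the following hold:

- $i<k$;
- $w_t\le2\alpha\tau$;
- either $i=0$ or $\langle v_i,y_t\rangle\le-\gamma\tau/2$.

It then gives feedback from the cost in which each unrevealed term is replaced by the constant $-l\gamma\tau$.

Let $\mathcal E$ be the event that $|\langle v_l,y_t\rangle|\le\alpha\tau$ whenever $v_l$ was not revealed before time $t$. Given the simulated past, such a $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. A uniform unit vector in $\mathbb R^n$ has a given coordinate exceeding $\alpha$ in absolute value with probability at most $2e^{-n\alpha^2/2}$ [4]. Therefore
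$$\Pr(\mathcal E^c)\le2T^2e^{-\sqrt d/4096}\le\frac1{100T}.$$

**On $\mathcal E$, the simulated and true runs coincide.** It suffices to show that the two costs agree near each visited state.

If $w_t>2\alpha\tau$, every unrevealed term is locally equal to its constant. Otherwise, let $i\ge1$ be the count after time $t$. If $i=k$, there is nothing to prove. If $i<k$, then $\langle v_i,y_t\rangle>-\gamma\tau/2$, whether or not $v_i$ was just revealed. So term $i$ exceeds $-(i+\frac12)\gamma\tau$, while every unrevealed term and its constant are at most $-(i+\frac34)\gamma\tau$. These terms are locally inactive in both costs.

**On $\mathcal E$, revelations are far apart.** Suppose $v_i$ and $v_{i+1}$ are revealed at times $t<t'$. Between these times, $\langle v_i,y\rangle$ falls by at least $\gamma\tau/4$. Hence
$$\varrho^{t'-t}\gamma\tau/4\le w_{t'}\le2\alpha\tau.$$
Since $\varrho\ge e^{-2/\tau}$, this forces $t'-t\ge(\tau\ln d)/16$. So $v_k$ is never revealed, and each stage cost is at least $-\alpha\tau-k\gamma\tau\ge-\tau/(2\sqrt k)$.

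Off $\mathcal E$, each stage cost is at least $-2\tau$. The expected regret is therefore $\Omega(\tau T/\sqrt k)$, which is the claimed order. Some choice of the vectors attains it. ∎

### F.3 Part 3

Use the dynamics of Part 2 with $d=1$, and the costs
$$c_t(y,w)=s_t\,\mathcal S(y-\bar y_t,w),\qquad s_t\in\{\pm1\}.$$
Here $\bar y_t$ is the learner's own filter state. It can be computed in advance, by induction on $t$, because the learner is deterministic. The learner always pays zero, and the surrogate $s_t(\tau\theta-\bar y_t)$ is affine.

Let $t_1$ be the first time with $w_t>0$, or $T$ if there is none. On $[\tau,t_1)$, we have $\bar y_t=\bar y_\tau$. Take $s_t=\mathrm{sign}(\bar y_\tau)$ there. The comparator $\theta=-s_t$ gives regret at least $\tau(t_1-\tau)$ on this interval.

From $t_1$ on, $w_t$ stays positive, so the cost vanishes near every visited state. The run therefore does not depend on the later signs. Take them all equal to $s=\mathrm{sign}(\sum_{t\ge t_1}\bar y_t)$. The comparator $-s$ gives regret at least $\tau(T-t_1)$ on $[t_1,T)$.

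One of the two intervals has regret at least $\tau(T-\tau)/2$. ∎

### F.4 Part 4

Let $\Theta=[-1,1]^2$, with filter state $(y^1,y^2)$; superscripts on $y$ and $\theta$ denote coordinates. Add a coordinate $y^3$, with
$$y^3_{t+1}=y^3_t+\theta^1_t\quad(t<\tau),\qquad y^3_{t+1}=\varrho y^3_t+y^1_t/\tau\quad(t\ge\tau).$$
A fixed parameter keeps $y^3=y^1$. Writing $y=(y^1,y^2,y^3)$, add a last state $z$ and a cost:
$$z_{t+1}=\varrho z_t+\sigma\nu_t(y_t),\qquad c_t=s_ty^3+z.$$
We choose the sign $\sigma$ and the functions $\nu_t$ below.

**The visible cost.** First run the learner with $\nu_t\equiv0$, and call its states $\bar y_t$. Put
$$\lambda=\tau^3,\qquad K=\lceil\sqrt{\lambda T}\rceil\ge2\lambda^2,\qquad \pi_t=\bar y^3_t/\tau,\qquad S_t=\sum_{i<t}s_i.$$
Let $t_1$ be the first time at which $|S_t|=K$ or $t=T-\tau$. Set $s_t=\mathrm{sign}(\pi_t+S_t/K)$ on $[\tau,t_1)$, and $s_t=0$ elsewhere.

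Write $E_t=|\pi_t+S_t/K|$ and $S=S_{t_1}$. We have $\sum_ts_tS_t\le S^2/2\le K|S|/2$. So the cost $s_ty^3$ contributes, against $\theta^1=-\mathrm{sign}(S)$, the regret
$$\tau\Big(\sum_ts_t\pi_t+|S|\Big)\ge\tau\Big(\sum_{t=\tau}^{t_1-1}E_t+\frac{|S|}2\Big). \tag{13}$$

**The hidden cost.** For $t\ge\tau$, let
$$r_t=|\bar y^1_t-\bar y^3_t|=\tau^2|\pi_{t+1}-\pi_t|,\qquad k_t=\min\{r_t,1/\tau\}.$$
Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that is $0$ on the ball of radius $1/4$ and $1$ outside the ball of radius $1/2$. Define
$$\nu_t(y)=k_t\,(y^2-\bar y_t^2)\,\chi\big((y-\bar y_t)/r_t\big),$$
with $\nu_t=0$ if $r_t=0$ or $t<\tau$. Its gradient is $O(k_t)=O(1/\tau)$ and its Hessian is $O(k_t/r_t)=O(1)$, so the instance is smooth.

The function $\nu_t$ vanishes near $\bar y_t$. The learner's run is therefore unchanged, and it has $z\equiv0$. On the other hand, the plane $y^1=y^3$ is at distance $r_t/\sqrt2$ from $\bar y_t$. So $\chi=1$ along every fixed-parameter trajectory, and the surrogates are affine.

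The total $z$-cost of a fixed parameter is
$$\sigma\sum_tk_t\omega_t(\tau\theta^2-\bar y^2_t),\qquad \omega_t=\sum_{i=0}^{T-2-t}\varrho^i.$$
Here $\omega_t\ge\tau/2$ for $t<T-\tau$. Take $\sigma=\mathrm{sign}(\sum_tk_t\omega_t\bar y_t^2)$ and $\theta^2=-\sigma$. This adds regret at least
$$\frac\tau2\sum_{t=\tau}^{t_1-1}m_t,\qquad m_t=\tau k_t=\min\{\lambda|\pi_{t+1}-\pi_t|,1\}. \tag{14}$$

**Adding the two costs.** For $\tau\le t<t_1$, the choice of $s_t$ gives
$$E_{t+1}\ge E_t+1/K-|\pi_{t+1}-\pi_t|.$$
With $Q_t=\min\{\lambda E_t,1\}$, it follows that
$$m_t\ge\min\{\lambda E_t+\lambda/K,\,1\}-Q_{t+1}.$$
If $\lambda E_t\le1/2$, this minimum equals $Q_t+\lambda/K$. Otherwise it is at least $Q_t$, and $E_t\ge1/(2\lambda)\ge\lambda/K$. In both cases,
$$E_t+m_t\ge\lambda/K+Q_t-Q_{t+1}.$$
Sum over $t$ and use (13) and (14). The regret is at least
$$\frac\tau2\Big(|S|+\frac{\lambda(t_1-\tau)}K-1\Big).$$
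Either $|S|=K$ or $t_1=T-\tau$. In both cases this is $\Omega(\tau\sqrt{\lambda T})=\Omega(H^{5/2}\sqrt T)$. ∎
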